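\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[plain]{algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Optimal Detection for Gumbel Watermarking\\ with a Surrogate Model}
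\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what an imperfect surrogate model is worth to the detector of a
distortion-free watermark. Suppose a text has log loss $H$ under the model that wrote it
and log loss $L\ge H$ under the surrogate. Then the Gumbel watermark can be detected with
a $p$-value of about $\exp(-W(H,L))$, where $W$ is explicit and lies between $0.42H^2/L$
and $H^2/L$. Nothing is assumed about either model, and the bound involves neither the
length of the text nor the size of the vocabulary. No token-by-token scheme has a better
guarantee, even by a constant factor. A refined bound is tight for each individual
surrogate.
\end{abstract}

\section{Introduction}

This paper is about detecting a language model watermark when the model is unavailable
but some other model is at hand. Tokens belong to $\Sigma=\{1,\ldots,d\}$ with $d\ge2$. A
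language model $p$ assigns a distribution $p(\cdot|x)\in\Delta(\Sigma)$ to each finite
string $x$. For a text $A_1,\ldots,A_n$ we write $P_t=p(\cdot|A_1,\ldots,A_{t-1})$. The
Gumbel scheme of \citet{aaronson} derives independent uniform variables $U_{t,a}$ from a
secret key and outputs
\begin{align}
A_t=\argmax_{a\in\Sigma}\,[\log P_t(a)+G_{t,a}]\,,\qquad
G_{t,a}=-\log(-\log U_{t,a})-\gamma\,.
\label{eq:gumbel}
\end{align}
Euler's constant $\gamma$ is subtracted so that the noise has mean zero. The scheme is
distortion-free: averaged over the key, the text has law $p$.

\paragraph{Detection}
A \emph{detector} is a function $T\ge0$ of the key and the text such that, for every fixed
text and every $u\ge 0$, the probability over the key that $T\ge u$ is at most $e^{-u}$.
Thus $e^{-T}$ is a $p$-value, and flagging a text when $T\ge\log(1/\alpha)$ gives a false
positive rate of at most $\alpha$. We call $T$ the \emph{evidence}.

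Two extremes are understood. Let $H_n=\sum_{t=1}^n\log(1/P_t(A_t))$ be the empirical
entropy of the text. A detector that knows $p$ can replay \eqref{eq:gumbel} and obtains
evidence $H_n$. A detector that knows nothing about $p$ obtains evidence of order
$H_n^2/n$ when the entropy per token is small \citep{aaronson,christ}. The lower bound of
\citet{lattimore} shows that this is unavoidable in the worst case.

Real detectors are in between. They rarely know $p$, if only because they do not know the
prompt, but they can always run some other language model $q$. We call $q$ the
\emph{surrogate}. Its forecasts and its log loss are
\begin{align*}
Q_t=q(\cdot|A_1,\ldots,A_{t-1})\qquad\text{and}\qquad
L_n=\sum_{t=1}^n\log\frac1{Q_t(A_t)}\,.
\end{align*}
\citet{lattimore} suggests using a surrogate to weight the tokens, and asks how to do so
robustly when the surrogate is inaccurate.

\paragraph{Contribution}
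We find the minimax optimal way to use a surrogate. Let $\Lambda$ be a standard logistic
random variable and define
\begin{align}
\varphi(s)=\E\left[\log_2\cosh(s\Lambda/2)\right]\,,\qquad
W(H,L)=\sup_{s\ge0}\,\bigl[s\min(H,L)-\varphi(s)L\bigr]\,,
\label{eq:W}
\end{align}
with $W(H,\infty)=0$. For $H\le L$ this function satisfies
\begin{align}
0.42\,\frac{H^2}{L}\le W(H,L)\le\frac{H^2}{L}\qquad\text{and}\qquad W(L,L)=L\,.
\label{eq:Wbounds}
\end{align}
\begin{enumerate}
\item We give a detector for the unmodified Gumbel scheme with evidence essentially
$W(H_n,L_n)$, for every model and every surrogate (Theorem~\ref{thm:upper}). So the
length of the text in the bound $H_n^2/n$ can be replaced by its \emph{compressed length}
under any compressor. If the entropy per token is $h$ and the log loss per token is
$\ell$, then $2.4\,\ell\log(1/\alpha)/h^2$ tokens suffice as $\alpha\to0$.
\item The function $W$ is exactly right. No sequential distortion-free scheme guarantees
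$(1+\eps)W$ at any ratio $H/L\in(0,1)$. This holds even for schemes that have memory and
are designed for the surrogate (Theorem~\ref{thm:lower}).
\item The same scores satisfy a sharper bound that depends on the forecasts. It is tight
for \emph{every} surrogate (Proposition~\ref{prop:every} and Theorem~\ref{thm:every}).
\item Weighting is not enough. Every weighted detector with weights computed from the
forecasts can need nearly the square of the number of tokens that ours needs
(Example~\ref{ex:weights}).
\end{enumerate}
The detector treats the tokens as stocks whose returns are set by the key. It compares the
return of the observed token with that of the log-optimal portfolio. The main technical
ingredient is a sharp, dimension-free bound on the growth rate of this market
(Lemma~\ref{lem:growth}).

\paragraph{Related work}
Most theory for the Gumbel scheme concerns tests of the pivots $V_t=U_{t,A_t}$
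\citep{liruan,lattimore,ma}. The closest paper to ours is \citet{lattimore}, whose upper
and lower bounds match up to logarithmic factors when the $P_t$ are i.i.d.\ from a
symmetric law. In that setting the uniform forecast is the best one, so a surrogate has
nothing to offer. \citet{chai} compare the pivots with the full noise vectors for the
different task of estimating a watermark proportion.

Auxiliary models have been used to select or weight tokens by entropy \citep{lee,lu} and
to form estimated likelihood ratios \citep{lili}. We know of no guarantee for these
methods in terms of the log loss of an arbitrary surrogate. The nearest optimality result
is by \citet{huang26}, building on \citet{huang23}. They find the best growth rate of an
e-value when the seed is drawn from a shared anchor distribution. They assume that every
$P_t$ lies in an $\ell^1$ ball around the anchor, with radius below the smallest anchor
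probability. Our surrogate may be arbitrarily wrong at any position, and the generator
need not know it.

In the i.i.d.\ setting, the entropy of a token given the key is also the cost of channel
simulation \citep{lielgamal,li26}. The strong functional representation lemma bounds this
cost by a function of the mutual information, whereas $W$ is a homogeneous function of two
entropies. We borrow several tools. Log-optimal portfolios are classical
\citep{coverthomas}, and optimising the worst-case growth of an e-value follows
\citet{grunwald}. Our hard models use the Concrete distribution \citep{maddison,jang}.
Comparing sums of exponential variables by moving two weights at a time is a technique
used by \citet{szekely} and \citet{yu}. Splitting a token into binary decisions appears in
\citet{christ}.

\paragraph{Notation}
Logarithms are natural unless marked otherwise, $0^0=1$ and $0\cdot\infty=0$. Let
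$\lse(\theta)=\log\sum_a e^{\theta_a}$ and $\softmax(\theta)_a=e^{\theta_a-\lse(\theta)}$.
Some, but not all, coordinates of $\theta$ may be $-\infty$. A \emph{Gumbel vector} $G$
has independent coordinates distributed as in \eqref{eq:gumbel}. The difference of two
coordinates is standard logistic. The Gumbel trick states that
\begin{align}
\E\left[\max_a(\theta_a+G_a)\right]=\lse(\theta)\qquad\text{and}\qquad
\argmax_a\,(\theta_a+G_a)\sim\softmax(\theta)\,.
\label{eq:trick}
\end{align}
A log-concave law on the line has Poincar\'e constant at most $12$ times its variance
\citep[Section~4]{bobkov}, and Poincar\'e inequalities tensorise. Since
$12\cdot\pi^2/6<20$, every Lipschitz function $f$ satisfies
\begin{align}
\Var f(G)\le20\,\E\|\nabla f(G)\|_2^2\,.
\label{eq:poincare}
\end{align}

\paragraph{Null and alternative hypotheses}
We make the usual idealisation that $G_1,\ldots,G_n$ are independent Gumbel vectors. Under
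the null hypothesis $\bbP_0$ the text is an arbitrary fixed string. Under the alternative
$\bbP_1$ it is generated by \eqref{eq:gumbel}. Neither $p$ nor $q$ depends on the key. Let
$\cF_t=\sigma(G_1,\ldots,G_t)$, so that $P_t$ and $Q_t$ are $\cF_{t-1}$-measurable.

\paragraph{Entropy-like quantities}
We write $H(\cdot)$ and $H(\cdot|\cdot)$ for entropy and conditional entropy. Suppose that
$A$ has law $m$ and is coupled in any way with a Gumbel vector $G$. Taking expectations in
$G_A+\log m(A)\le\max_a(G_a+\log m(a))$ gives the known bound \citep[compare][]{maji}
\begin{align}
\E[G_A]\le H(m)\,,\quad\text{with equality if }A=\argmax_a\,(\log m(a)+G_a)\,.
\label{eq:coupling}
\end{align}
The minimum in \eqref{eq:W} matters little, because $\E_1[e^{H_n-L_n}]\le1$ and so
$H_n\le L_n+\log(1/\delta)$ with probability at least $1-\delta$. Elementary properties of
$\varphi$ and $W$, including \eqref{eq:Wbounds}, are proved in Lemma~\ref{lem:phi} in the
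appendix.

\section{Differenced detection}\label{sec:diff}

A simple statistic already shows why the length of the text is irrelevant. Let $\hat A_t$
be a most likely token under $Q_t$, and let $N_n=\sum_{t=1}^n\ind(A_t\ne\hat A_t)$ count
the mistakes of the surrogate. A mistake has $Q_t(A_t)\le1/2$, so $N_n\le L_n/\log2$.
Consider
\begin{align*}
D_n=\sum_{t=1}^n\left(G_{t,A_t}-G_{t,\hat A_t}\right).
\end{align*}
The subtracted term has conditional mean zero, so it removes none of the signal. But it
cancels the noise at every position where the guess is right.

\begin{proposition}\label{prop:diff}
For $0<\eta\le1/26$, the statistic
$T=\max\bigl(0,\ \eta D_n-N_n\log\frac{\pi\eta}{\sin\pi\eta}\bigr)$ is a detector. There
is a universal constant $C$ such that, with $\bbP_1$-probability at least $1-\delta$,
\begin{align*}
T\ge\eta H_n-C\eta^2N_n-C\log(2/\delta)\,.
\end{align*}
\end{proposition}

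\begin{proof}
Under $\bbP_0$, $D_n$ is a sum of $N_n$ independent logistic variables. Since
$\E[e^{\eta\Lambda}]=\pi\eta/\sin\pi\eta$, the first claim follows from Markov's
inequality. Under $\bbP_1$, let
\begin{align*}
M_t=\max_a\,(\log P_t(a)+G_{t,a})\qquad\text{and}\qquad
\rho_t=\bbP_1(A_t\ne\hat A_t|\cF_{t-1})\,.
\end{align*}
Then $D_n=H_n+\sum_t(M_t-G_{t,\hat A_t})$. Given $\cF_{t-1}$, the summand is a centred
function of $G_t$ whose gradient has squared norm $2\cdot\ind(A_t\ne\hat A_t)$. By
\eqref{eq:poincare},
\begin{align}
\E_1\left[(M_t-G_{t,\hat A_t})^2\,\middle|\,\cF_{t-1}\right]\le40\rho_t\,.
\label{eq:varM}
\end{align}
Also $\E_1[\exp(-\ind(A_t\ne\hat A_t))|\cF_{t-1}]\le\exp(-\rho_t/2)$. Hence, with
probability at least $1-\delta/2$,
\begin{align}
\sum_{t=1}^n\rho_t\le2N_n+2\log(2/\delta)\,.
\label{eq:count}
\end{align}
To conclude, apply Lemma~\ref{lem:conc} with $\sigma=2$ and use
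$\log(\pi\eta/\sin\pi\eta)\le2\eta^2$.
\end{proof}

Taking $\eta$ to be a small multiple of $H_n/L_n$ makes the leading terms of order
$H_n^2/L_n$. The next detector adapts to this unknown ratio and has the optimal constant.

\section{Portfolio detection}\label{sec:portfolio}

Fix parameters $s>0$ and $b\ge0$. Given a forecast $Q\in\Delta(\Sigma)$ and a Gumbel
vector $G$, regard token $a$ as a stock with return $X_a=Q(a)^be^{sG_a}$. The growth rate
of this market is
\begin{align*}
g_{s,b}(Q)=\max_{w\in\Delta(\Sigma)}\E\left[\log\ip{w,X}\right].
\end{align*}
The maximiser $w$ is the log-optimal portfolio. It puts no mass on stocks with zero
return, and it is unique because the other returns are linearly independent. Its
first-order conditions \citep[Theorem~16.2.1]{coverthomas} are
\begin{align}
\E\left[\frac{X_a}{\ip{w,X}}\right]\le1\quad\text{for all }a\,,\quad
\text{with equality if }w(a)>0\,.
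\label{eq:kelly}
\end{align}
Let $w_t$ be the log-optimal portfolio for $Q_t$ and let $X_{t,a}=Q_t(a)^be^{sG_{t,a}}$.
The score of the $t$th token is
\begin{align*}
S_t=S_t(s,b)=\log\frac{X_{t,A_t}}{\ip{w_t,X_t}}\,.
\end{align*}
Under $\bbP_0$ the scores are independent, so \eqref{eq:kelly} gives
$\E_0[\exp(\sum_tS_t)]\le1$. Hence $\max(0,\sum_tS_t)$ is a detector.
Algorithm~\ref{alg:detect} sets $b=\varphi(s)$ and tries a geometric grid of values of
$s$. The size of the grid depends only on the text, so by a union bound the output is
again a detector.

\begin{algorithm}[h!]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\centerline{\textsc{portfolio detection}}\smallskip
\textbf{args:} key, surrogate $q$, accuracy $\eps\in(0,1)$ and text $A_1,\ldots,A_n$\\
recover $G_1,\ldots,G_n$ from the key and compute $Q_1,\ldots,Q_n$ and $L_n$\\
if $L_n=\infty$: return $T=0$\\
let $\bar s=18/\eps$ and $s_j=\bar s\,(1-\eps/3)^j$ for $j\ge1$\\
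let $J$ be the largest $j$ such that $s_j\ge1/(4\sqrt{1+L_n})$\\
return $T=\max\bigl(0,\ \max_{j\le J}\sum_{t=1}^nS_t(s_j,\varphi(s_j))-\log J\bigr)$
\end{minipage}}
\caption{The text is declared watermarked at level $\alpha$ if $T\ge\log(1/\alpha)$.}
\label{alg:detect}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For each $\eps\in(0,1)$ there is a constant $C_\eps$, depending only on $\eps$, with the
following property. For all $n$ and $d$, every model $p$, every surrogate $q$ and every
$\delta\in(0,1)$, with $\bbP_1$-probability at least $1-\delta$ the output of
Algorithm~\ref{alg:detect} satisfies
\begin{align*}
T\ge(1-\eps)\,W(H_n,L_n)-C_\eps\log\left(\frac{\log(3+L_n)}{\delta}\right).
\end{align*}
\end{theorem}

The proof has three ingredients. We first write the score exactly in terms of the two log
losses, the growth rate and a martingale difference. We then show that the growth rate is
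never positive when $b=\varphi(s)$. Finally we show that the fluctuations of the
martingale are governed by $L_n$ instead of $n$.

\begin{lemma}\label{lem:identity}
Under $\bbP_1$,
\begin{align*}
S_t=s\log\frac1{P_t(A_t)}-b\log\frac1{Q_t(A_t)}-g_{s,b}(Q_t)+Y_t\,,
\end{align*}
where $Y_t=sM_t-\log\ip{w_t,X_t}+g_{s,b}(Q_t)$. Given $\cF_{t-1}$, $Y_t$ is a centred
$2s$-Lipschitz function of $G_t$.
\end{lemma}

\begin{proof}
Substitute $G_{t,A_t}=M_t-\log P_t(A_t)$ in the definition of $S_t$. The conditional mean
of $M_t$ is zero by \eqref{eq:trick}, and that of $\log\ip{w_t,X_t}$ is $g_{s,b}(Q_t)$.
The gradients of $sM_t$ and of $\log\ip{w_t,X_t}$ are each $s$ times a probability vector.
\end{proof}

By \eqref{eq:poincare}, $\sum_tY_t$ has variance at most $80s^2n$. Chebyshev's inequality
then gives a first guarantee, in terms of
\begin{align*}
\Phi_n(s,b)=sH_n-bL_n-\sum_{t=1}^ng_{s,b}(Q_t)\,.
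\end{align*}

\begin{proposition}\label{prop:every}
For every model, every surrogate and all $s>0$ and $b\ge0$, with $\bbP_1$-probability at
least $1-\delta$, $\ \sum_{t=1}^nS_t(s,b)\ge\Phi_n(s,b)-9s\sqrt{n/\delta}$.
\end{proposition}

The next lemma is the heart of the paper. Both of its inequalities are equalities for two
equally likely tokens.

\begin{lemma}\label{lem:growth}
Let $s>0$ and $\kappa=1+\varphi(s)$. For every $d$ and $\theta$,
\begin{align}
\E\left[\lse(\theta+sG)\right]\le\kappa\lse(\theta/\kappa)\,.
\label{eq:key}
\end{align}
Consequently $g_{s,\varphi(s)}(Q)\le0$ for every $Q\in\Delta(\Sigma)$.
\end{lemma}

\begin{proof}
For the second claim, apply \eqref{eq:key} with $\theta=\log w+(\kappa-1)\log Q$. By
H\"older's inequality,
\begin{align*}
g_{s,\varphi(s)}(Q)\le\kappa\log\sum_aw(a)^{1/\kappa}Q(a)^{1-1/\kappa}\le0\,.
\end{align*}
In proving \eqref{eq:key} we may discard coordinates with $\theta_a=-\infty$. The case
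$d=2$ reads
\begin{align}
\E\left[\log(1+e^{y+s\Lambda})\right]\le\kappa\log(1+e^{y/\kappa})
\qquad\text{for all }y\in\mathbb R\,.
\label{eq:binary}
\end{align}
Step 1 shows that this case implies the general one. Steps 2 and 3 prove it.

\paragraph{Step 1: Reduction to two tokens}
Let $G'$ be a Gumbel vector independent of $G$ and let $A=\argmax_a(\theta_a+sG_a+G'_a)$.
Given $G'$, the law of $A$ is $P=\softmax((\theta+G')/s)$. By \eqref{eq:trick} and the
equality case of \eqref{eq:coupling},
\begin{align}
\E[\lse(\theta+sG)]=\E[\theta_A+sG_A+G'_A]=\E[\theta_A]+sH(A|G')+\E[G'_A]\,.
\label{eq:split}
\end{align}
The right-hand side depends only on the joint law of $(A,G')$, so we may generate $A$ from
$P$ in another way. Let $\vec\Lambda=(\Lambda_1,\ldots,\Lambda_{d-1})$ be independent
logistic variables, independent of $G'$, and put
\begin{align*}
B_a=\ind\left(\Lambda_a+\log\frac{P(a)}{\sum_{c>a}P(c)}>0\right).
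\end{align*}
Redefine $A$ as the first $a$ with $B_a=1$, or as $d$ if there is none. It still has law
$P$ given $G'$. Applying \eqref{eq:coupling} conditionally on $\vec\Lambda$ gives
$\E[G'_A]\le H(A|\vec\Lambda)$. Let a subscript $a$ on $\bbP$, $\E$ or $H$ denote
conditioning on the event $A\ge a$. By the chain rule, and since conditioning reduces
entropy,
\begin{align}
sH(A|G')+H(A|\vec\Lambda)\le\sum_{a<d}\bbP(A\ge a)
\bigl[sH_a(B_a|G')+H_a(B_a|\Lambda_a)\bigr]\,.
\label{eq:chain}
\end{align}
The event $A\ge a$ does not involve $\Lambda_a$. So under $\bbP_a$ the variable
$\Lambda_a$ is still logistic and independent of $G'$. The binary entropy satisfies
$h_2(r)=\int_{1-r}^1\log\frac u{1-u}\,du$, which shows that
$H_a(B_a|G')=\E_a[\Lambda_aB_a]$.

Let $\rho=\bbP_a(B_a=1)$ and $y=\kappa\log(\rho/(1-\rho))$. Apply the inequality
$h_2(r)+rz\le\log(1+e^z)$ with $r=\bbP_a(B_a=1|\Lambda_a)$ and $z=y+s\Lambda_a$, and then
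use \eqref{eq:binary}:
\begin{align*}
s\E_a[\Lambda_aB_a]+H_a(B_a|\Lambda_a)
\le\E\left[\log(1+e^{y+s\Lambda})\right]-\rho y
\le\kappa\log(1+e^{y/\kappa})-\rho y=\kappa H_a(B_a)\,.
\end{align*}
By the chain rule again, \eqref{eq:chain} is at most $\kappa H(A)$. Therefore
\eqref{eq:split} is at most $\E[\theta_A]+\kappa H(A)$, which is at most
$\kappa\lse(\theta/\kappa)$ by the Gibbs variational principle.

\paragraph{Step 2: Logistic variables as Gaussian mixtures}
Let $\Lambda'$ be an independent copy of $\Lambda$. Since
$\log(1+e^z)=\E[(z+\Lambda')_+]$, inequality \eqref{eq:binary} says that
\begin{align}
\E[(y+s\Lambda+\Lambda')_+]\le\E[(y+\kappa\Lambda)_+]\,.
\label{eq:convex}
\end{align}
By Lemma~\ref{lem:phi}(b), equality holds at $y=0$, and dividing by $s$ turns the claim
for $s$ into the claim for $1/s$. So assume that $s\le1$. Then $1\le\kappa\le1+s/2$,
because $\varphi$ is convex, $\varphi(0)=0$ and $\varphi(1)<1/2$.

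Let $Z$ be standard Gaussian and let $E,E_1,E_2,\ldots$ be standard exponential, all
independent. For a positive summable sequence $z$, put
\begin{align*}
V_z=\sum_jz_jE_j\qquad\text{and}\qquad
F_y(z)=\E\left[\bigl(y+\sqrt{2V_z}\,Z\bigr)_+\right].
\end{align*}
The characteristic function of $\sqrt{2V_z}Z$ is $\prod_j(1+z_jt^2)^{-1}$. That of
$\Lambda$ is $\pi t/\sinh\pi t=\prod_{k\ge1}(1+t^2/k^2)^{-1}$. Let $u_1\ge u_2\ge\cdots$
list the numbers $1/k$ and $s/k$ for $k\ge1$, with multiplicity, and let $v_j=\kappa/j$.
With squares taken coordinatewise, we know that $F_0(u^2)=F_0(v^2)$ and we must prove that
$F_y(u^2)\le F_y(v^2)$.

We claim that the two sequences cross only once:
\begin{align}
u_i<v_i\ \Longrightarrow\ u_i\ge s\,,\qquad\qquad u_j>v_j\ \Longrightarrow\ u_j\le s\,.
\label{eq:cross}
\end{align}
The number of terms that are at least $1/r$ is
$n_u(r)=\lfloor r\rfloor+\lfloor sr\rfloor$ for $u$ and $n_v(r)=\lfloor\kappa r\rfloor$
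for $v$. If $sr<1$, then $n_u(r)\le n_v(r)$. If $sr\ge1$, then
$\kappa r\le r+sr/2\le r+\lfloor sr\rfloor$, and so $n_v(r)\le n_u(r)$. Suppose that
$u_i<\min(s,v_i)$. Then $r=1/\min(s,v_i)$ has $sr\ge1$ and $n_u(r)<i\le n_v(r)$, which is
impossible. Suppose that $u_j>\max(s,v_j)$. Then $r=1/u_j$ has $sr<1$ and
$n_v(r)<j\le n_u(r)$, which is also impossible. This proves \eqref{eq:cross}. In
particular, the set $I=\{i:u_i<v_i\}$ is finite.

\paragraph{Step 3: Moving the weights}
The derivative of $x\mapsto\E[(y+\sqrt{2x}Z)_+]$ is the heat kernel
$k_y(x)=(4\pi x)^{-1/2}e^{-y^2/(4x)}$. Size-biasing an exponential variable adds an
independent copy of it, so
\begin{align*}
\partial_jF_y(z)=\E[E_jk_y(V_z)]=\E[k_y(V_z+z_jE)]>0\,.
\end{align*}
The bound $E_jk_y(V_z)\le\sqrt{E_j/z_j}$ justifies the differentiation and shows that the
derivative is continuous. Next we show that
\begin{align}
z_i\ge z_j\quad\Longrightarrow\quad
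\frac{\partial_iF_y(z)}{\partial_iF_0(z)}\ge\frac{\partial_jF_y(z)}{\partial_jF_0(z)}\,.
\label{eq:mlr}
\end{align}
The density $f$ of $V_z$ is log-concave, since log-concavity is preserved by convolutions
and weak limits. So the kernels $f(x-t)$ and $e^{-t/c}/c$ are totally positive of order
two, and hence so is their composition \citep{karlin}. In other words, the densities $f_c$
of $V_z+cE$ have increasing likelihood ratios in $c$. The same is true of the densities
proportional to $x^{-1/2}f_c(x)$, which therefore increase stochastically with $c$. The
ratio $\partial_jF_y/\partial_jF_0$ is the mean of the increasing function
$e^{-y^2/(4x)}$ under this density with $c=z_j$. This proves \eqref{eq:mlr}.

Let $\mathcal K$ be the set of $z$ such that each $z_j$ lies between $u_j^2$ and $v_j^2$
and $F_0(z)=F_0(v^2)$. It contains $u^2$ and $v^2$. We have
$|F_y(z)-F_y(z')|\le\sqrt{2\|z-z'\|_1}$ for every $y$, so $\mathcal K$ is compact in
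$\ell^1$ and $F_y$ attains its maximum there. Among the maximisers, choose one, $z$, for
which $\sum_{i\in I}z_i$ is largest.

Suppose that $z\ne v^2$. Since $F_0$ is strictly increasing in each coordinate, there are
indices $i$ and $j$ with $z_i<v_i^2$ and $z_j>v_j^2$. Then $i\in I$ and $u_j>v_j$, so
\eqref{eq:cross} gives $z_i\ge s^2\ge z_j$. By the implicit function theorem we can raise
$z_i$ and lower $z_j$ a little while keeping $F_0$ constant. The resulting curve stays in
$\mathcal K$, and along it
\begin{align*}
\frac{dF_y}{dz_i}
=\partial_iF_0\left(\frac{\partial_iF_y}{\partial_iF_0}
-\frac{\partial_jF_y}{\partial_jF_0}\right)\ge0\,.
\end{align*}
This contradicts the choice of $z$. Hence $v^2$ is a maximiser and $F_y(u^2)\le F_y(v^2)$.
\end{proof}

The error term in Proposition~\ref{prop:every} grows with $n$. To remove this dependence
we use \eqref{eq:kelly} a second time. It forces the portfolio to track the surrogate's
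guess whenever the surrogate is confident.

\begin{lemma}\label{lem:deviation}
Let $0<s\le\bar s$ and $\tau>0$. There is a constant $C$ depending only on $\bar s$ and
$\tau$ such that, with $\bbP_1$-probability at least $1-\delta$,
\begin{align*}
\sum_{t=1}^nS_t(s,\varphi(s))\ge sH_n-\varphi(s)L_n-\tau s^2L_n-C\log(2/\delta)\,.
\end{align*}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:identity} and~\ref{lem:growth}, it is enough to bound $\sum_tY_t$ from
below. Condition on $\cF_{t-1}$. Write $g=g_{s,\varphi(s)}(Q_t)\le0$ and
$y=\varphi(s)\log(1/Q_t(\hat A_t))$. Then
\begin{align*}
Y_t=s(M_t-G_{t,\hat A_t})-Z_t\,,\qquad\text{where }\
Z_t=\log\ip{w_t,X_t}-g-sG_{t,\hat A_t}\,.
\end{align*}
The variable $Z_t$ is centred, and by \eqref{eq:kelly},
\begin{align*}
\E[e^{-Z_t}]=e^{g+y}\,\E\left[\frac{X_{t,\hat A_t}}{\ip{w_t,X_t}}\right]\le e^y\,.
\end{align*}
Every real $z$ satisfies $\min(z^2,1)\le e\,(e^{-z}-1+z)$. Hence
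$\E[\min(Z_t^2,1)]\le\min(1,e(e^y-1))\le5y$. Combining this with \eqref{eq:varM} and
$\varphi(s)\le s^2$,
\begin{align*}
\E_1[\min(Y_t^2,1)|\cF_{t-1}]\le80s^2\rho_t+10y
\le80s^2\left(\rho_t+\log\frac1{Q_t(\hat A_t)}\right).
\end{align*}
Recall that $Q_t(\hat A_t)\ge Q_t(A_t)$ and $N_n\le L_n/\log2$. On the event
\eqref{eq:count}, the terms in parentheses therefore sum to at most
$4L_n+2\log(2/\delta)$. Apply Lemma~\ref{lem:conc} with $\sigma=2\bar s$. For any fixed
$0<\eta\le1/(13\sigma)$, with probability at least $1-\delta$,
\begin{align*}
\sum_{t=1}^nY_t\ge-80C_\sigma\eta s^2\bigl(4L_n+2\log(2/\delta)\bigr)
-\frac{\log(2/\delta)}\eta\,.
\end{align*}
Choose $\eta=\min\bigl(1/(13\sigma),\ \tau/(320C_\sigma)\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:deviation} to every $s_j$, with $\tau=\eps/(30\bar s^2)$ and failure
probability $\delta/(j(j+1))$. With probability at least $1-\delta$ all of these bounds
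hold, and we work on that event.

Abbreviate $W=W(H_n,L_n)$. If $W<1$, the claim follows from $T\ge0$ once
$C_\eps\ge1/\log\log3$. Otherwise let $x=\min(1,H_n/L_n)$, so that $W=L_nW(x,1)$. By
\eqref{eq:Wbounds}, $x\ge L_n^{-1/2}$. The index $j$ provided by Lemma~\ref{lem:grid} has
$s_j\ge x/4$, so $j\le J$. The other two properties in that lemma give
\begin{align*}
T&\ge L_n\bigl(s_jx-\varphi(s_j)-\tau s_j^2\bigr)-C\log\frac{2J(J+1)}\delta-\log J\\
&\ge(1-\eps)W-C\log\frac{2J(J+1)}\delta-\log J\,.
\end{align*}
Finally, $J$ is at most $\log(3+L_n)$ times a constant depending only on $\eps$.
\end{proof}

\begin{example}[\textsc{a mediocre surrogate}]
Suppose that $H_n\le L_n\le cH_n$. Then $W\ge0.42H_n/c$. A surrogate whose log loss is
within a constant factor of the entropy is as good as the true model, up to a constant
factor. This holds however thinly the entropy is spread over the text.
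\end{example}

\begin{example}[\textsc{unknown prompt}]
Let $q$ be the generating model run without its prompt. Suppose that $L_n=H_n+D$, where
$D\ge0$ is the number of nats that the prompt saves. Lemma~\ref{lem:phi}(b) gives
\begin{align*}
W\ge\sup_{s>0}\,\bigl[L_n-sD-c_0L_n/s\bigr]\ge L_n-1.55\sqrt{DL_n}\,.
\end{align*}
When $D=o(H_n)$, essentially all of the entropy is recovered as evidence, with no search
over prompts.
\end{example}

\begin{example}[\textsc{weighting is not enough}]\label{ex:weights}
Let $d=2$ and let $\beta$ be small. Independently for each prefix, let the next-token
distribution be $(1/2,1/2)$ with probability $\beta$ and $(1,0)$ otherwise. The best
forecast is $Q_t=(1-\beta/2,\beta/2)$. Then $H_n$ and $N_n$ are of order $n\beta$, and
$L_n$ is of order $n\beta\log(1/\beta)$. For fixed error probabilities,
Theorem~\ref{thm:upper} gives detection after $O(\log(1/\beta)/\beta)$ tokens and
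Proposition~\ref{prop:diff} after $O(1/\beta)$ tokens.

Now take any test that depends only on the forecasts $(Q_t)$ and the pivots $(V_t)$. This
includes every weighted sum of pivot scores with weights computed from the forecasts. The
forecasts are constant. The pivots are i.i.d.\ with density $1-\beta+2\beta v$, whose
$\chi^2$-divergence from the uniform density is $\beta^2/3$. By the Bretagnolle--Huber
inequality, both error probabilities can be at most $\delta$ only if
$n\ge3\log(1/(4\delta))/\beta^2$.
\end{example}

\section{Lower bounds}\label{sec:lower}

The lower bounds cover all schemes that commit to each token before seeing the next
distribution. They include the selection kernels of \citet{lattimore}, and also schemes
with memory and arbitrary keys.

\begin{definition}
A \emph{sequential scheme} consists of a random key $K$ and measurable maps $f_t$, and
outputs $A_t=f_t(K,P_1,\ldots,P_t)$. For every model $p$, the text must have law $p$ when
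averaged over $K$. The maps and the law of $K$ may depend on $n$ and on the surrogate, but
not on $p$.
\end{definition}

Private randomness can be included in $K$, since revealing it only helps the detector. The
hard models are random, and are built from the same portfolios as the detector.

\begin{assumption}\label{ass:hard}
Fix a surrogate $q$ and parameters $s>0$ and $b\ge0$. For each string $x$, let $w_x$ be
the log-optimal portfolio for $q(\cdot|x)$, and let
\begin{align*}
\theta_x=\log w_x+b\log q(\cdot|x)\,,\qquad
p(\cdot|x)=\softmax\left(\frac{\theta_x+G'_x}s\right).
\end{align*}
Here the $G'_x$ are Gumbel vectors, independent of each other and of $K$. The text is
generated from $p$ by a sequential scheme, and $T$ is a detector for that scheme which
does not depend on $p$.
\end{assumption}

In this section $\bbP$ averages over both the key and the model. An event of probability
at least $1-\delta$ has probability at least $1-\delta$ for some fixed model as well.
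Write $w_t$, $\theta_t$ and $G'_t$ for the values at $x=(A_1,\ldots,A_{t-1})$, and define
\begin{gather*}
\cH_t=\sigma(K,G'_1,A_1,\ldots,G'_t,A_t)\,,\qquad R_t(a)=\bbP(A_t=a|\cH_{t-1})\,,\\
\Gamma_t=\sum_{i=1}^t\log\frac{R_i(A_i)}{w_i(A_i)}\,.
\end{gather*}
The first $t-1$ steps involve only strings of length less than $t-1$. So $G'_t$ is a
Gumbel vector independent of $\cH_{t-1}$. Let $M'_t=\max_a(\log R_t(a)+G'_{t,a})$. Then,
whatever the scheme does,
\begin{align}
\log R_t(A_t)\le M'_t-G'_{t,A_t}\qquad\text{and}\qquad\E[M'_t|\cH_{t-1}]=0\,.
\label{eq:mirror}
\end{align}
The next lemma says that the evidence cannot be much larger than $\Gamma_n$.

\begin{lemma}\label{lem:change}
Under Assumption~\ref{ass:hard}, with probability at least $1-\delta$,
\begin{align*}
T-2\log(2+T)\le\Gamma_n+\log(1/\delta)\,.
\end{align*}
\end{lemma}

\begin{proof}
The function $f(u)=e^u/(2+u)^2$ is increasing on $[0,\infty)$. For a fixed text, $T$ is
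stochastically dominated by a standard exponential variable. So the mean of $f(T)$ over
the key is at most $\int_0^\infty(2+u)^{-2}du\le1$.

Let $\nu_t$ be the mean of $f(T)$ when $K$ and $A_1,\ldots,A_t$ are held fixed and the
rest of the text is drawn from the language model $x\mapsto w_x$. Then $\E[\nu_0]\le1$ and
$\nu_n=f(T)$. Write $\nu_t(a)$ for the value of $\nu_t$ when $A_t=a$. Then
\begin{align*}
\E\left[\nu_t\frac{w_t(A_t)}{R_t(A_t)}\,\middle|\,\cH_{t-1}\right]
\le\sum_aw_t(a)\nu_t(a)=\nu_{t-1}\,.
\end{align*}
Hence $\nu_te^{-\Gamma_t}$ is a supermartingale and $\E[f(T)e^{-\Gamma_n}]\le1$. Apply
Markov's inequality.
\end{proof}

We can now show that Proposition~\ref{prop:every} is tight for every surrogate.

\begin{theorem}\label{thm:every}
Fix any surrogate and any $s>0$ and $b\ge0$. For every sequential scheme and every
detector there is a model such that, with probability at least $1-\delta$,
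\begin{align*}
T-2\log(2+T)\le\Phi_n(s,b)+14\sqrt{n/\delta}\,.
\end{align*}
The same bound holds for the random model of Assumption~\ref{ass:hard}.
\end{theorem}

\begin{proof}
Let $Z'_t=s\lse((\theta_t+G'_t)/s)$. By the definition of the model,
\begin{align*}
s\log\frac1{P_t(A_t)}=Z'_t-G'_{t,A_t}-\log w_t(A_t)-b\log Q_t(A_t)\,.
\end{align*}
All terms are finite almost surely, because the scheme is distortion-free. Combining this
with \eqref{eq:mirror},
\begin{align*}
\log\frac{R_t(A_t)}{w_t(A_t)}
\le s\log\frac1{P_t(A_t)}-b\log\frac1{Q_t(A_t)}-g_{s,b}(Q_t)+Y'_t\,,
\end{align*}
where $Y'_t=M'_t-Z'_t+g_{s,b}(Q_t)$. Condition on $\cH_{t-1}$ and let $G$ be a fresh
Gumbel vector. Using \eqref{eq:trick} once for $G$ and once for $G'_t$,
\begin{align*}
\E[Z'_t]=\E\left[\max_a\,(\theta_{t,a}+G'_{t,a}+sG_a)\right]
=\E[\lse(\theta_t+sG)]=g_{s,b}(Q_t)\,.
\end{align*}
So $Y'_t$ is a centred $2$-Lipschitz function of $G'_t$, and by \eqref{eq:poincare} its
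conditional variance is at most $80$. By Chebyshev's inequality,
$\Gamma_n\le\Phi_n(s,b)+\sqrt{160n/\delta}$ with probability at least $1-\delta/2$. Now
apply Lemma~\ref{lem:change} with $\delta/2$ and use $\log(2/\delta)\le1.1/\sqrt\delta$.
\end{proof}

The lower bound that matches Theorem~\ref{thm:upper} needs a smaller error term, since $W$
may be far below $\sqrt n$.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n$ and $x\in(0,1)$. Put $L=k\log2$, $H=xL$ and $W=W(H,L)$. There is a
surrogate with the following property. For every sequential scheme and every detector
there is a model such that, with probability at least $1-\delta$,
\begin{align*}
L_n=L\,,\qquad|H_n-H|\le\frac{CH}{\sqrt{\delta W}}\,,\qquad
T\le W+C\sqrt{\frac{1+W}\delta}\,,
\end{align*}
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Throughout, $C$ denotes a universal constant that may change from line to line.

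\paragraph{Step 1: The instance}
Let $Q_t$ be uniform on $\{1,2\}$ for $t\le k$ and a point mass for $t>k$. The derivative
$\varphi'$ increases continuously from $0$ to $1$, so we may choose $s$ with
$\varphi'(s)=x$. Then $W=(sx-\varphi(s))L$. Use Assumption~\ref{ass:hard} with
$b=\varphi(s)$. The tokens after time $k$ are deterministic and contribute nothing to
$H_n$, $L_n$ or $\Gamma_n$. For $t\le k$, symmetry shows that $w_t$ is uniform on
$\{1,2\}$. In particular $L_n=L$. All maxima below are over $a\in\{1,2\}$.

The scheme is distortion-free for each realisation of the model. So the pairs
$(G'_t,A_t)$ for $t\le k$ have the same joint law as under ordinary sampling. That is,
they are independent copies of $(G',A)$, where $A=\argmax_a(G'_a+sG_a)$. By
Lemma~\ref{lem:phi}(b), $\E[\max_a(G'_a+sG_a)]=(1+\varphi(s))\log2$. Differentiating in
$s$ gives $\E[G_A]=x\log2$, and therefore
\begin{align}
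\E[G'_A]=(1+\varphi(s)-sx)\log2=\log2-W/k\,.
\label{eq:mean}
\end{align}
By \eqref{eq:coupling}, $\E[H_n]=k\E[G_A]=H$. Since $r\log^2r\le1$ on $[0,1]$, we have
$\Var(H_n)\le2k$. By \eqref{eq:Wbounds}, $2k\le3L\le3H^2/W$. Chebyshev's inequality gives
the claim about $H_n$ with probability at least $1-\delta/3$.

\paragraph{Step 2: Bounding the likelihood ratio}
By \eqref{eq:mirror}, $\Gamma_n\le\sum_{t\le k}(\zeta_t+\xi_t)$, where
\begin{align*}
\zeta_t=\max_aG'_{t,a}-G'_{t,A_t}\,,\qquad
\xi_t=\max_a\bigl(G'_{t,a}+\log(2R_t(a))\bigr)-\max_aG'_{t,a}\,.
\end{align*}
The $\zeta_t$ are i.i.d., with mean $W/k$ by \eqref{eq:mean}. Given
$\Lambda=G'_{t,1}-G'_{t,2}$, the variable $\zeta_t$ equals $|\Lambda|$ with probability
$1/(1+e^{|\Lambda|/s})$ and is zero otherwise. This probability decreases with
$|\Lambda|$. Chebyshev's association inequality, under the law size-biased by $|\Lambda|$,
then gives $\E[\zeta_t^2]/\E[\zeta_t]\le\E[\Lambda^2]/\E|\Lambda|\le3$. So $\sum_t\zeta_t$
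has mean $W$ and variance at most $3W$.

The $\xi_t$ are martingale differences, with conditional variance at most $80$ by
\eqref{eq:poincare}. Let $r_t=|R_t(1)-1/2|$. If $r_t\le1/4$, then
$|\xi_t|\le-\log(1-2r_t)\le4r_t$. Thus, whatever the value of $r_t$, Pinsker's inequality
gives
\begin{align*}
\E[\xi_t^2|\cH_{t-1}]\le Cr_t^2\le C\KL(R_t,w_t)\,.
\end{align*}
Moreover $\sum_t\E[\KL(R_t,w_t)]=\E[\Gamma_n]\le\sum_t\E[\zeta_t+\xi_t]=W$. So
$\sum_t\xi_t$ has mean zero and variance at most $CW$. Hence
$\Gamma_n\le W+C\sqrt{W/\delta}$ with probability at least $1-\delta/3$.

\paragraph{Step 3: Conclusion}
Apply Lemma~\ref{lem:change} with $\delta/3$. On the intersection of the three events,
$T-2\log(2+T)\le B$, where $B=W+C\sqrt{(1+W)/\delta}$. Since $2\log(2+T)\le T/2+2$, we get
$T\le2B+4$ and then $T\le B+2\log(2B+6)$. The logarithm is absorbed by increasing $C$.
\end{proof}

\section{Comparing upper and lower bounds}

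Fix $\delta$ and let $W\to\infty$ in Theorem~\ref{thm:lower}, with $x$, $k$ and $n$
varying arbitrarily. Then $H_n/H\to1$, so Lemma~\ref{lem:phi}(c) gives
$W(H_n,L_n)/W\to1$. Every scheme and detector therefore has a model on which
\begin{align*}
T\le(1+o(1))\,W(H_n,L_n)\,.
\end{align*}
Theorem~\ref{thm:upper} gives $T\ge(1-\eps-o(1))W(H_n,L_n)$ on every model, provided that
$W$ grows faster than $\log\log L_n$. So $W$ is the best possible guarantee in terms of
the two log losses, including the leading constant.

For a particular surrogate one can do better, for instance when the log loss exceeds one
bit per token. Proposition~\ref{prop:every} and Theorem~\ref{thm:every} cover this case.
They show that $\Phi_n(s,b)$ is guaranteed and cannot be improved, up to $O(\sqrt n)$ and
a logarithmic term. When the forecast is constant, this determines the minimax evidence
per token.

\begin{corollary}
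Suppose that $Q_t=Q$ for all $t$, where $Q$ has full support. Let $h,\ell\ge0$ and suppose
that
\begin{align*}
R=\sup_{s>0,\ b\ge0}\,\bigl[sh-b\ell-g_{s,b}(Q)\bigr]
\end{align*}
is finite. For every $\eps>0$ and all sufficiently large $n$:
\begin{enumerate}
\item[(a)] The Gumbel scheme has a detector such that, for every model, the event
$\{H_n\ge nh,\ L_n\le n\ell,\ T<n(R-\eps)\}$ has probability at most $\eps$.
\item[(b)] For every sequential scheme and detector there is a model for which the event
$\{H_n\ge n(h-\eps),\ L_n\le n(\ell+\eps),\ T\le n(R+\eps)\}$ has probability at least
$1-\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Proposition~\ref{prop:every} for a nearly optimal pair $(s,b)$. For (b), take
a small $\eta>0$ and maximise $s(h-\eta)-b(\ell+\eta)-g_{s,b}(Q)$ over $s\ge\eta$ and
$b\ge0$. The objective is continuous and at most $R-\eta(s+b)$, so a maximiser exists. Use
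it in Assumption~\ref{ass:hard}. As in Step 1 of the last proof, $H_n$ and $L_n$ are sums
of i.i.d.\ terms whose law does not depend on the scheme. Their means are $h'=\E[G_A]$ and
$\ell'=\E[\log(1/Q(A))]$, where $A=\argmax_a(\theta_a+G'_a+sG_a)$.

The optimal portfolio is unique, so Danskin's theorem gives $\partial_sg_{s,b}(Q)=h'$ and
$\partial_bg_{s,b}(Q)=-\ell'$. By optimality, $h'\ge h-\eta$ with equality unless
$s=\eta$, and $\ell'\le\ell+\eta$ with equality unless $b=0$. Since $h'\le\log d$, it
follows that $sh'-b\ell'-g_{s,b}(Q)\le R+\eta\log d$. Conclude by Theorem~\ref{thm:every}
and the law of large numbers.
\end{proof}

\section{Discussion}

\paragraph{Intuition for the statistic}
Run the Gumbel scheme on the model of Assumption~\ref{ass:hard}. Each token is then
$\argmax_a(\theta_a+sG_a+G'_a)$, where $G$ is the key and $G'$ is what the detector does
not know about the model. Given $G$, token $a$ has probability $w(a)X_a/\ip{w,X}$. By
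\eqref{eq:kelly}, its unconditional probability is $w(a)$. So the portfolio score is the
exact log-likelihood ratio for this model. The upper bound applies the Gumbel trick to
$G$, and the lower bound applies it to $G'$. This symmetry is why the constants agree.

\paragraph{Computation}
The portfolio solves a concave problem, for example by the iteration
$w(a)\leftarrow w(a)\,\E[X_a/\ip{w,X}]$ of \citet{cover}. The returns are independent, so
each expectation is a one-dimensional integral:
\begin{align*}
\E\left[\frac{X_a}{\ip{w,X}}\right]
=\int_0^\infty\E\left[X_ae^{-uw(a)X_a}\right]
\prod_{c\ne a}\E\left[e^{-uw(c)X_c}\right]du\,.
\end{align*}
An inexact portfolio still gives a valid $p$-value if $e^{S_t}$ is divided by this
integral at $a=A_t$. The detector of Section~\ref{sec:diff} needs no optimisation, and
uses only the top guess of the surrogate.

\paragraph{Problem-dependent bounds}
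Our bounds are worst-case over models with given log losses. Some models are easier. For
example, when the entropy comes from rare tokens, the power law detector of
\citet{lattimore} does well with no surrogate at all. The two methods use the same
watermark, so one can take the larger of their evidences at a cost of $\log2$.

\paragraph{Limitations}
We report no experiments, and we have not optimised $C_\eps$. The upper bounds assume fresh
noise at each position and unedited text. The lower bounds do not cover schemes that
explore several continuations before committing to one, such as that of \citet{bahri}.

\appendix

\section{Technical inequalities}

Let $c_0=\pi^2/(24\log2)=0.593\ldots$ and let $\psi(x)=W(x,1)$ for $x\in[0,1]$.

\begin{lemma}\label{lem:phi}
The following hold.
\begin{enumerate}
\item[(a)] $\varphi$ is convex, $\varphi(0)=0$, and $\varphi(s)/s^2$ is decreasing with
limit $c_0$ at zero.
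\item[(b)] For independent logistic variables $\Lambda$ and $\Lambda'$ and $s>0$,
\begin{align*}
(1+\varphi(s))\log2=\E[\log(1+e^{s\Lambda})]=\E[(s\Lambda+\Lambda')_+]\,.
\end{align*}
Hence $1+\varphi(s)=s(1+\varphi(1/s))$ and $s-1\le\varphi(s)\le s-1+c_0/s$. Also
$\varphi(1)=1/\log2-1<1/2$.
\item[(c)] The bounds \eqref{eq:Wbounds} hold, and $\psi(x)/x^2$ extends to a continuous
positive function on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\log\cosh y$ is convex, and $y^{-2}\log\cosh y$ decreases from $1/2$ on
$y>0$. Also $\E[\Lambda^2]=\pi^2/3$.

(b) Use $\E[(y+\Lambda')_+]=\log(1+e^y)=y/2+\log2+\log\cosh(y/2)$ with $y=s\Lambda$.
Exchanging $\Lambda$ and $\Lambda'$ gives the functional equation, and the two bounds
follow from $0\le\varphi(1/s)\le c_0/s^2$. Lastly, $\log(1+e^\Lambda)$ is standard
exponential.

(c) By (a), $\psi(x)\ge\sup_s(sx-c_0s^2)=x^2/(4c_0)\ge0.42x^2$. For $s\le2$ we have
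$\varphi(s)\ge s^2\varphi(2)/4\ge s^2/4$, so $sx-\varphi(s)\le x^2$. For $s\ge2$ we have
$sx-\varphi(s)\le1-s(1-x)\le2x-1\le x^2$. Part (b) gives $\psi(1)=1$. The function $\psi$
is finite, convex and lower semicontinuous on $[0,1]$, and is therefore continuous. As
$x\to0$ the maximising $s$ tends to zero, so $\psi(x)/x^2\to1/(4c_0)$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $\bar s$ and $(s_j)$ be as in Algorithm~\ref{alg:detect}. For every $x\in(0,1]$ there
is a $j\ge1$ with
\begin{align*}
s_jx-\varphi(s_j)\ge(1-2\eps/3)\psi(x)\,,\qquad s_j\ge x/4\,,\qquad
s_j^2\le10\bar s^2\psi(x)\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $s_*$ maximise the concave function $f(s)=sx-\varphi(s)$ on $[0,\bar s]$. Then
$f(s_*)\ge f(x/(2c_0))\ge0.42x^2$, so $s_*\ge0.42x$. Also
\begin{align*}
s_*x\ge\varphi(s_*)\ge s_*^2\,\frac{\varphi(\bar s)}{\bar s^2}\ge\frac{s_*^2}{2\bar s}\,,
\end{align*}
so $s_*\le2\bar sx$ and $s_*^2\le10\bar s^2\psi(x)$.

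Suppose that $f(s_*)<\psi(x)$. Then $s_*=\bar s$, so $x\ge1/2$ and $\psi(x)\ge0.1$. For
$s\ge\bar s$, Lemma~\ref{lem:phi}(b) gives
$f(s)\le1-\bar s(1-x)\le f(\bar s)+c_0/\bar s$. Thus in all cases
$f(s_*)\ge(1-6/\bar s)\psi(x)=(1-\eps/3)\psi(x)$. Choose $j\ge1$ with
$(1-\eps/3)s_*\le s_j\le s_*$. Concavity and $f(0)=0$ give $f(s_j)\ge(1-\eps/3)f(s_*)$,
and the three claims follow.
\end{proof}

The last lemma is a variant of the standard argument that a Poincar\'e inequality implies
exponential tails.

\begin{lemma}\label{lem:conc}
For each $\sigma>0$ there is a constant $C_\sigma$, depending only on $\sigma$, with the
following property. Suppose that, given $\cF_{t-1}$, each $Y_t$ is a centred
$\sigma$-Lipschitz function of $G_t$. For any $0<\eta\le1/(13\sigma)$, with probability at
least $1-\delta$,
\begin{align*}
\sum_{t=1}^nY_t\ge-C_\sigma\eta\sum_{t=1}^n\E[\min(Y_t^2,1)|\cF_{t-1}]
-\frac{\log(1/\delta)}\eta\,.
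\end{align*}
\end{lemma}

\begin{proof}
Let $Y$ be a centred $\sigma$-Lipschitz function of a Gumbel vector. It suffices to prove
that
\begin{align}
\E[e^{-\eta Y}]\le1+C_\sigma\eta^2\,\E[\min(Y^2,1)]\,,
\label{eq:mgf}
\end{align}
and then apply Markov's inequality to the resulting exponential supermartingale.

Put $r=\max(1,7\sigma)$, $\lambda=1/(13\sigma)$ and $\rho=\bbP(|Y|>r)$. By
\eqref{eq:poincare}, $\rho\le1/2$. For $m>0$ let $F=\exp(\lambda\min((|Y|-r)_+,m))-1$.
Since $F$ vanishes with probability at least $1/2$, Cauchy--Schwarz gives
$\E[F^2]\le2\Var F$. By \eqref{eq:poincare} and $40\lambda^2\sigma^2\le1/4$,
\begin{align*}
\E[F^2]\le\frac14\,\E\left[(1+F)^2\ind(|Y|>r)\right]\le\frac{\E[F^2]+\rho}2\,.
\end{align*}
So $\E[F^2]\le\rho$. Letting $m\to\infty$,
\begin{align*}
\E\left[e^{2\lambda(|Y|-r)}\ind(|Y|>r)\right]\le4\rho\le4\,\E[\min(Y^2,1)]\,.
\end{align*}
Now $e^{-\eta y}\le1-\eta y+\eta^2y^2e^{\lambda|y|}$. Up to a factor depending only on
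$\sigma$, the quantity $y^2e^{\lambda|y|}$ is at most $\min(y^2,1)$ when $|y|\le r$ and at
most $e^{2\lambda(|y|-r)}$ when $|y|>r$. Taking expectations proves \eqref{eq:mgf}.
\end{proof}

\end{document}
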